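\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{quoted}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ep}{\varepsilon}
\newcommand{\fN}{f_{\mathcal N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Lip}{Lip}

\title[ReLU Nets Below the Minimal Width]{Undecidability and Uncomputable Depth
for ReLU Nets Just Below the Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hanin and Sellke showed that $\Relu$ nets of width $d+1$ approximate every
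continuous function of $d$ variables, with polynomial depth in the Lipschitz
case, and that nets of width $d$ do not. We ask which functions remain
approximable at width $d$, and at what depth. For $d\geq 6$ neither question has
a computable answer. From any Turing machine we construct a piecewise linear
function from the cube to $[0,1]$. If the machine halts, nets of width $d$
approximate this function arbitrarily well. If it does not, no such net does
better than a constant. We also construct a Lipschitz function that is a uniform
limit of nets of width $d$, but for which the depth needed for error $\ep$
outgrows every computable function of $1/\ep$. Whether a net of width $d$ can
separate two given polyhedra is undecidable already for $d\geq 5$.
\end{abstract}
\maketitle

\section{Introduction}

A deep neural net can make up for narrow layers by having more of them, but only
down to a certain width. Hanin and Sellke \cite{HS} located this threshold for
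the activation $\Relu(t)=\max(0,t)$. With $d$ inputs, width $d+1$ suffices for the
uniform approximation of every continuous real function on a cube, and a
Lipschitz function needs depth only $O(\ep^{-d-1})$ for error $\ep$. Slightly wider
nets reach the optimal depth $O(\ep^{-d/2})$, by work of Yarotsky \cite{Yar} and
Liu-Chen \cite{LC}. At width $d$, in contrast, a function cannot be approximated
if one of its level sets encloses a region where it is non-constant \cite{HS}.

Several other necessary conditions for approximability at width $d$ are now
known. They involve the unboundedness of level sets (Johnson \cite{Joh}), the
connectedness of decision regions (Nguyen-Mukkamala-Hein \cite{NMH}), a maximum
principle (Beise-Dias Da Cruz \cite{BD}), and linking numbers (Ren-Lim
\cite{RL}). This suggests two ways to improve the results of \cite{HS}. One could
try to complete the level set condition to a test that recognizes exactly the
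functions approximable at width $d$. One could also try to extend the depth
estimate to width $d$ for those functions. We show that both are impossible.

To state our results, let $K=[-1,1]^d$. A $\Relu$ net $\mathcal N$ of width $w$
and depth $k$ computes a function
\begin{equation}\label{E:net}
\fN=A_k\circ\Relu\circ A_{k-1}\circ\cdots\circ\Relu\circ A_1:\R^d\to\R,
\end{equation}
where the $A_i$ are affine maps with arbitrary real coefficients, $\Relu$ acts on
each coordinate, and every hidden layer has dimension at most $w$. For continuous
$f:K\to\R$, set
\[
E(f)=\inf\left\{\norm{f-\fN}_{C^0(K)}\;:\;\mathcal N\text{ has width }d\right\},
\]
and let $L(f,\ep)\in\N\cup\{\infty\}$ be the least depth of a net of width $d$
with error at most $\ep$. If $0\le f\le 1$, then a constant net shows that
$E(f)\le 1/2$. We call a piecewise linear (PL) function rational if it is given by
rational values at the vertices of a triangulation with rational vertices.

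\begin{theorem}\label{T:main}
Let $d\geq 6$. There is an algorithm that constructs from each Turing machine $M$
a rational PL function $f_M:K\to[0,1]$ such that
\[
E(f_M)=\begin{cases}0&\text{if $M$ halts,}\\ 1/2&\text{if $M$ does not halt.}\end{cases}
\]
\end{theorem}

The non-halting machines cannot be enumerated. Hence any correct algorithmic
method of certifying that $E(f)>0$ must overlook some function for which nets of
width $d$ are no better than constants. Moreover, we can find by search a net of
width $d+1$ with rational weights that is within $0.01$ of $f_M$. So no algorithm
can distinguish the nets of width $d+1$ that can be narrowed by one neuron with
error at most $0.02$ from those for which the error must be at least $0.49$.

Our second result concerns the depth required when approximation is possible.

\begin{theorem}\label{T:depth}
Let $d\ge 6$. There is a $1$-Lipschitz function $f:K\to\R$ with $E(f)=0$ such that,
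for every computable $\varphi:\N\to\N$,
\[
L(f,1/k)>\varphi(k)\qquad\text{for all sufficiently large }k.
\]
\end{theorem}

With one more neuron per layer, the same function needs depth only $O(k^{d+1})$.
For classification we gain a dimension. Say that $\mathcal N$ \emph{separates} $A$
from $B$ if $\fN<0$ on $A$ and $\fN>0$ on $B$.

\begin{theorem}\label{T:sep}
Let $d\ge5$. There is a compact polyhedron $B\subseteq\R^d$ for which the following
problem is undecidable: given a closed polygon $A\subseteq \R^d\setminus B$ with
rational vertices, does some $\Relu$ net of width $d$ separate $A$ from $B$?
\end{theorem}

The functions $f_M$ are defined in \S\ref{S:def}, using the groups from S.~Novikov's
proof that high-dimensional spheres cannot be recognized \cite{VKF}. The lower
bound $E(f_M)\ge1/2$ is proved in \S\ref{S:LB}. It applies the fundamental group to
the known fact that the layers of a net of width $d$ are limits of homeomorphisms
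(see \cite{Joh}). Most of the work lies in the upper bound $E(f_M)=0$, proved in
\S\ref{S:UB}. There we adapt the corner cutting of \cite{HS} to show that a $\Relu$
net of width $d$ can integrate an ordinary differential equation in $\R^{d-1}$,
reading its last input as the initial time. Theorems \ref{T:depth} and \ref{T:sep}
are proved in \S\ref{S:depth} and \S\ref{S:sep}. The idea of turning Novikov's theorem
into a non-computable lower bound for a geometric quantity is due to Nabutovsky
\cite{Nab2}.

We make two remarks before the proofs. First, leaky $\Relu$ nets of width $d$
approximate all flows of $\R^d$, by Duan-Li-Ji-Cai \cite{DLJC}. This fails for $\Relu$
(see Remark \ref{R:cups}), which is why the upper bound needs its own construction.
On the other hand, our lower bounds allow any continuous non-decreasing activation.
Theorems \ref{T:main} and \ref{T:sep} therefore hold for every such activation that
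approximates $\Relu$ at width one, including leaky $\Relu$, ELU and softplus
\cite{KMP}. Second, we do not claim that the dimensions $5$ and $6$ are optimal. We
do not know whether Theorem \ref{T:main} holds for some $2\le d\le5$.

\section{Construction of the Functions in Theorem \ref{T:main}}\label{S:def}

Throughout, we put $n=d-1$ and $Q=[-1,1]^n$, and we write points of $\R^d$ as
$(x,t)\in\R^n\times\R$. Homology has integer coefficients. For general position,
regular neighborhoods and collapsing, we refer to \cite{Hud,RS}. We start from the
following form of the Adian-Rabin theorem.

\begin{quoted}[Novikov, {\cite[\S10]{VKF}}; see also {\cite[Appendix]{Nab1}}]
There is an algorithm that constructs from each Turing machine $M$ a finite
presentation of a group $G$ with $H_1(G)=H_2(G)=0$, such that $G$ is trivial if and
only if $M$ halts.
\end{quoted}

Fix $M$, and let $Y$ be a triangulation of the $2$-complex of this presentation,
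so that $\pi_1(Y)=G$. Since $n\geq5$, we can embed $Y$ in $\Int Q$ by placing its
vertices at rational points in general position. Let $P\subseteq\Int Q$ be a regular
neighborhood of $Y$, obtained from a second barycentric subdivision of a rational
triangulation of $(Q,Y)$.

The next step follows Kervaire's construction of homology spheres \cite{Ker}. We
have $H_1(Y)=0$, and $H_2(Y)$ is free abelian. By Hopf's exact sequence
\[
\pi_2(Y)\to H_2(Y)\to H_2(G)\to0,
\]
a basis of $H_2(Y)$ is represented by spheres. So some map from a finite wedge of
$2$-spheres (possibly a point) to $\Int P$ is an isomorphism on homology. As $n\ge5$,
we may take this map to be a PL embedding with rational vertices. Call its image
$S$. An algorithm can find such an $S$ by exhaustive search, because all the
required properties of a candidate can be checked.

Choose a rational triangulation of $Q$ in which $S$ and $P$ are full subcomplexes.
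Let $p$ be the function that is affine on each simplex, equals $0$ at the vertices
in $P$, and equals $1$ at all other vertices. Define $s$ in the same way from $S$,
and set $p=s=1$ outside $Q$. Then $0\le p\le s\le1$. We define
\begin{equation}\label{E:fM}
f_M(x,t)=\min\big(s(x),\,\max(p(x),|t|)\big).
\end{equation}
This is a rational PL function that can be computed from $M$. Write
\[
P_c=\{p\le c\},\qquad S_c=\{s\le c\}.
\]
For $0<c<1$ these are regular neighborhoods of $Y$ and $S$ in $\Int Q$, with interiors
$\{p<c\}$ and $\{s<c\}$. In particular, for $0<a\le b<1$,
\begin{equation}\label{E:top}
\pi_1(P_b)=G,\qquad \pi_1(S_a)=1,\qquad H_*(P_b,S_a)=0.
\end{equation}

It helps to view $t$ as time. The set $\{x:f_M(x,t)\le c\}$ equals $S_c$ for $|t|>c$
and $P_c$ for $|t|\le c$. We will see that a net of width $d$ can follow this change
exactly when $S_c$ can be stretched to fill almost all of $P_c$.

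\section{Proof of the Upper Bound in Theorem \ref{T:main}}\label{S:UB}

In this section we show that $E(f_M)=0$ when $G$ is trivial. We pass through the
following class of functions.

\begin{definition}
A continuous function $g:\R^n\times\R\to\R$ is a \emph{first integral} if there is a
smooth, compactly supported $v:\R^n\times\R\to\R^n$ such that $g(x(t),t)$ is constant
along every solution of $x'(t)=v(x(t),t)$.
\end{definition}

The upper bound is the combination of two propositions.

\begin{proposition}\label{P:sweep}
Let $d\ge2$. On any compact subset of $\R^d$, every first integral is a uniform
limit of $\Relu$ nets of width $d$.
\end{proposition}

\begin{proposition}\label{P:integral}
Suppose $G$ is trivial. For every $\ep>0$ there is a first integral $g$ with
$\norm{f_M-g}_{C^0(K)}\le\ep$. Moreover, its vector field is supported in
$\Int Q\times\R$, and $g(x,t)=1$ for $x\notin Q$.
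\end{proposition}

\subsection{Proof of Proposition \ref{P:sweep}}\label{S:sweep}

Let $\lambda:\R^d\to\R$ be affine, and let $\xi$ be a vector with
$\nabla\lambda\cdot\xi>0$. The \emph{projection onto $\{\lambda\ge0\}$ along $\xi$} is
the map
\[
z\mapsto z+\frac{\Relu(-\lambda(z))}{\nabla\lambda\cdot\xi}\,\xi .
\]
Take as coordinates $\lambda$ and $d-1$ independent affine functions that are
constant along $\xi$. The projection applies $\Relu$ to the first coordinate and fixes
the others. On a given compact set we can make the others positive by adding
constants. Thus, on a compact set, any composition of projections is computed by
hidden layers of width $d$.

Let $g$ be a first integral with vector field $v$. Choose $T>0$ so that the support
of $v$ and the given compact set lie in $Z=\{|x|\le T,\ |t|\le T\}$. Set
\[
R=T+1,\qquad V=\sup|v|,\qquad \Lambda=\Lip(v),\qquad \kappa=\frac1{4R(V+1)}.
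\]
We will raise a nearly flat paraboloid through $Z$ by cutting off small caps, and
project each cap along the local direction of the flow.

Fix a small $\delta\in(0,1/2]$ and a finite $\delta$-net $\mathcal A$ in the ball
$\{|x|\le R\}\subseteq\R^n$. For $k\ge0$ and $a\in\mathcal A$, define
\begin{gather*}
b_k=-T-\kappa R^2+k\kappa\delta^2,\qquad z_{k,a}=(a,\ \kappa|a|^2+b_k),\\
\lambda_{k,a}(x,t)=t-\kappa|x|^2-b_k+\kappa|x-a|^2 .
\end{gather*}
Each $\lambda_{k,a}$ is affine, and $\lambda_{0,a}\ge0$ on $Z$. For $|u|\le V$,
\begin{equation}\label{E:inward}
\nabla\lambda_{k,a}\cdot(u,1)=1-2\kappa\, a\cdot u\ge 1/2 .
\end{equation}
Let $\pi_{k,a}$ be the projection onto $\{\lambda_{k,a}\ge0\}$ along $(v(z_{k,a}),1)$, and
let $k_*$ be the least $k$ with $b_k\ge T+\kappa\delta^2$. In rounds $k=1,\dots,k_*$,
apply the maps $\pi_{k,a}$ for all $a\in\mathcal A$, in some fixed order.

Consider a point $(x_0,t_0)\in Z$, and join its successive images by segments. The
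last coordinate increases along each segment, so we obtain the graph of a PL
function $y:[t_0,t_1]\to\R^n$. By \eqref{E:inward}, every $\lambda_{k,a}$ increases along
this graph. Hence, from the end of round $k$ onward, $\lambda_{k,a}\ge0$ for all
$a\in\mathcal A$. Taking $a$ within $\delta$ of $y$, we find that
\begin{equation}\label{E:above}
t-\kappa|y|^2-b_k\ge-\kappa\delta^2\qquad\text{after round $k$, provided }|y|\le R.
\end{equation}
For $k=0$ this holds from the start.

Now let $(y,t)$, with $|y|\le R$, lie on a nontrivial segment produced by $\pi_{k,a}$.
Then $\lambda_{k,a}(y,t)\le0$. Together with \eqref{E:above} for round $k-1$, this gives
\begin{equation}\label{E:cap}
-2\kappa\delta^2\le t-\kappa|y|^2-b_k\le-\kappa|y-a|^2 .
\end{equation}
Therefore $|y-a|\le\sqrt2\,\delta$, and
\[
\big|t-\kappa|a|^2-b_k\big|\le2\kappa\delta^2+2\sqrt2\,\kappa R\delta\le\delta .
\]
So $(y,t)$ is within $2\delta$ of $z_{k,a}$. It follows that, as long as $|y(t)|\le R$,
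\[
|y'(t)-v(y(t),t)|\le2\Lambda\delta
\]
away from the finitely many corners of $y$. Also, \eqref{E:cap} gives
$t\le\kappa R^2+b_{k_*}\le T+R$, so that $t-t_0\le3R$.

Let $x(t)$ be the exact solution with $x(t_0)=x_0$. It stays in $\{|x|\le T\}$.
Gronwall's inequality yields
\[
|y(t)-x(t)|\le2\delta e^{3\Lambda R}
\]
until $|y|$ first reaches $R$. For small $\delta$ the right side is less than $1$, so $|y|$
never reaches $R$. By \eqref{E:above} with $k=k_*$ we have $t_1\ge T$, and hence
$x(t_1)=x(T)$.

Thus the first $n$ coordinates of our composition of projections converge to
$x(T)$ as $\delta\to0$, uniformly on $Z$. Finally, $g(x_0,t_0)=h(x(T))$, where
$h=g(\cdot,T)$ is a continuous function of only $n$ variables. By
\cite[Theorem 1]{HS}, $h$ is a uniform limit on $\{|x|\le R\}$ of $\Relu$ nets of width
$n+1=d$. Appending such a net completes the proof. \qed

\subsection{Proof of Proposition \ref{P:integral}}

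By an \emph{isotopy supported in} an open set $U\subseteq\R^n$ we mean a smooth family
$(\theta^\tau)_{0\le\tau\le1}$ of diffeomorphisms of $\R^n$, with $\theta^0=\mathrm{id}$, that fix
every point outside some compact subset of $U$. We always parametrize the family
to be constant near $\tau=0$ and $\tau=1$, and we write $\theta=\theta^1$.

Isotopies give first integrals as follows. Let $(\Phi_t)_{t\in\R}$ be a smooth family
of diffeomorphisms with $\Phi_t(x)=x$ for $(x,t)$ outside a compact set. Then, for any
continuous $h$, the function
\begin{equation}\label{E:transport}
g(x,t)=h(\Phi_t(x))
\end{equation}
is a first integral, with $v=-(D\Phi_t)^{-1}\partial_t\Phi_t$.

The first lemma is a standard way to obtain smooth isotopies from PL collapses.

\begin{lemma}\label{L:collapse}
Let $U\subseteq\R^n$ be open, let $X\subseteq U$ be a compact polyhedron that collapses to
a subpolyhedron $X'$, and let $O$ be an open set containing $X'$. Then there is an
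isotopy supported in $U\setminus X'$ with $\theta(X)\subseteq O$.
\end{lemma}

\begin{proof}
After subdividing, we may assume that the collapse is simplicial. It suffices to
treat one elementary collapse. Indeed, if $X\searrow X_1\searrow X'$ and
$\theta_1(X_1)\subseteq O$, then we first move $X$ into $\theta_1^{-1}(O)$ and then apply $\theta_1$.

So let $X=X'\cup\sigma$, where the simplex $\sigma$ has a free facet $F$ with barycenter
$b$ and opposite vertex $a$. For $x\in\sigma$, let $\mu(x)$ be the smallest barycentric
coordinate of $x$ at a vertex of $F$. Then $\sigma\cap X'=\{\mu=0\}$. Choose $\eta>0$ with
$\{\mu\le\eta\}\subseteq O$. Choose a smooth $\chi:\R^n\to[0,1]$, with compact support in
$U\setminus X'$, that equals $1$ on $\{\mu\ge\eta\}$.

The flow of the vector field $\chi(x)(a-b)$ fixes $X'$. It maps $\sigma$ into itself, since
a trajectory could leave $\sigma$ only through $\{\mu=0\}$. If $F$ has $r$ vertices, then
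$\mu\le1/r$, and $\mu$ decreases at rate $\chi/r$. So at time $1$ all of $\sigma$ lies in
$\{\mu\le\eta\}$.
\end{proof}

We also need the weak $h$-cobordism theorem, which holds in dimension $5$ as well
as in higher dimensions.

\begin{quoted}[Stallings {\cite{Sta}}; see {\cite[Chapter 7]{RS}}]
Let $W$ be a compact PL manifold of dimension at least $5$ with
$\partial W=\partial_0\sqcup\partial_1$, where both inclusions $\partial_i\subseteq W$ are homotopy
equivalences. Then $W\setminus\partial_1$ is PL homeomorphic to $\partial_0\times[0,1)$.
\end{quoted}

\begin{lemma}\label{L:stretch}
Suppose $G$ is trivial, and let $0<a<b<1$. There is an isotopy supported in
$\{p<b\}\cap\{s>a\}$ with $\theta(P_a)\subseteq S_b$.
\end{lemma}

\begin{proof}
Let $W=P_b\setminus\Int S_a$, a compact PL $n$-manifold with boundary
$\partial S_a\sqcup\partial P_b$. The spaces $W$, $\partial S_a$ and $\partial P_b$ are deformation retracts
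of $P_b\setminus S$, $S_a\setminus S$ and $P_b\setminus Y$, respectively. Since $S$ and $Y$ have
codimension at least $3$, removing them changes neither $\pi_0$ nor $\pi_1$. By
\eqref{E:top}, all three spaces are simply connected. Excision and \eqref{E:top} give
$H_*(W,\partial S_a)=0$, and Lefschetz duality then gives $H_*(W,\partial P_b)=0$. By
Whitehead's theorem, both boundary inclusions are homotopy equivalences.

We may therefore identify $W\setminus\partial P_b$ with $\partial S_a\times[0,1)$. The compact set
$P_a\setminus\Int S_a$ lies in $\partial S_a\times[0,r]$ for some $r<1$. So
\[
X=S_a\cup\big(\partial S_a\times[0,r]\big)
\]
is a compact polyhedron in $\{p<b\}$ that contains $P_a$ and collapses to $S_a$. Apply
Lemma \ref{L:collapse} with $U=\{p<b\}$ and $O=\{s<b\}$.
\end{proof}

We now prove Proposition \ref{P:integral} by using Lemma \ref{L:stretch} at one level
after another. Fix $m\ge3$ and put $c_j=j/m$. For $2\le j\le m-1$, let $\theta_j^\tau$ be
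the isotopy of Lemma \ref{L:stretch} with $(a,b)=(c_{j-1},c_j)$. Let $\theta_1^\tau$ and
$\theta_m^\tau$ be the identity. Then
\begin{itemize}
\item[(i)] $\theta_j^\tau$ fixes each point of $\{s\le c_{j-1}\}\cup\{p\ge c_j\}$;
\item[(ii)] $\theta_j(P_{c_{j-1}})\subseteq S_{c_j}$ for $2\le j\le m$.
\end{itemize}
Here (ii) holds for $j=m$ because $S_1=\R^n$. By (i), the isotopy $\theta_j^\tau$ preserves
\[
W_j=\{p\le c_j\}\cap\{s\ge c_{j-1}\}.
\]
Set $g_j=s\circ\theta_m\circ\cdots\circ\theta_{j+1}$, with $g_m=s$. We claim that
\begin{equation}\label{E:band}
c_{j-1}\le g_j\le c_{j+1}\qquad\text{on }W_j,\qquad 1\le j\le m.
\end{equation}
Let $x\in W_j$. If $s(x)\le c_j$, then $\theta_{j+1},\dots,\theta_m$ fix $x$, so that
$g_j(x)=s(x)\in[c_{j-1},c_j]$. If $s(x)>c_j$, then $j<m$, and $y=\theta_{j+1}(x)$ satisfies
$c_j<s(y)\le c_{j+1}$ by (i) and (ii). The remaining maps fix $y$, so that $g_j(x)=s(y)$.
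This proves \eqref{E:band}.

Define $\Phi_t=\mathrm{id}$ for $|t|\ge1$, and
\[
\Phi_t=\theta_m\circ\cdots\circ\theta_{j+1}\circ\theta_j^{\,j-m|t|}\qquad\text{for }c_{j-1}\le|t|\le c_j .
\]
These pieces form a smooth family, so $g(x,t)=s(\Phi_t(x))$ is a first integral by
\eqref{E:transport}. Its vector field is supported in $\Int Q\times\R$, and $g=1$ for
$x\notin Q$. To compare $g$ with $f_M$, let $c_{j-1}\le|t|\le c_j$. There are three cases.
\begin{itemize}
\item If $x\in W_j$, then $f_M(x,t)\in[c_{j-1},c_j]$ by \eqref{E:fM}, and
$g(x,t)\in[c_{j-1},c_{j+1}]$ by \eqref{E:band}.
\item If $s(x)<c_{j-1}$, then $\Phi_t(x)=x$ and $g(x,t)=s(x)=f_M(x,t)$.
\item If $p(x)>c_j$, choose $i>j$ with $c_{i-1}<p(x)\le c_i$. Then $f_M(x,t)=p(x)$. The
point $x$ lies in $W_i$ and is fixed by the isotopies with index less than $i$. Hence
$g(x,t)=g_i(\theta_i(x))\in[c_{i-1},c_{i+1}]$.
\end{itemize}
In each case $|f_M-g|\le2/m$, and we may take $m\ge2/\ep$. \qed

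\section{Proof of the Lower Bound in Theorem \ref{T:main}}\label{S:LB}

In this section we show that $E(f_M)<1/2$ forces $G$ to be trivial. For nonempty
compact sets $C'\subseteq C\subseteq\R^n$, let
\[
B(C,C')=\overline{\partial\big(C\times[-1,1]\big)\setminus\big(C'\times\{\pm1\}\big)}.
\]
This is the boundary of a cylinder over $C$, with a hole in its top and bottom.

\begin{lemma}\label{L:null}
Let $A\subseteq C$ be compact. Suppose that a net of width $d$ with a continuous
non-decreasing activation separates $A\times\{0\}$ from $B(C,C')$. Then the natural map
$A\to C/C'$ is null-homotopic.
\end{lemma}

\begin{proof}
Add unused neurons so that each hidden layer has dimension $d$. Separation of
compact sets survives small perturbations. So we may assume that $A_1,\dots,A_{k-1}$
in \eqref{E:net} are invertible and that $A_k$ is non-constant. We may also add a small
positive multiple of the identity to the activation, which makes it a homeomorphism
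of $\R$. Then $H=\{\fN<0\}$ is the preimage of an open half-space under a homeomorphism
of $\R^d$. In particular, $H$ is contractible.

Define $q:H\to C/C'$ by sending $(x,t)$ to the class of $x$ if $(x,t)\in C\times[-1,1]$, and
to the class of $C'$ otherwise. Since $H$ meets the boundary of $C\times[-1,1]$ only in
$C'\times\{\pm1\}$, the map $q$ is continuous. The map $A\to C/C'$ is $x\mapsto q(x,0)$, so it
factors through $H$.
\end{proof}

Suppose now that a net of width $d$ satisfies $\norm{f_M-\fN}_{C^0(K)}=\eta<1/2$. Choose
$c$ with $1/2+\eta<c<1$. By \eqref{E:fM}, we have $f_M=0$ on $P\times\{0\}$. Since
$f_M(x,t)\ge p(x)$ and $f_M(x,\pm1)=s(x)$, we also have $f_M\ge c$ on $B(P_c,S_c)$. Hence
$\fN-1/2$ separates these two sets, and $P\to P_c/S_c$ is null-homotopic by Lemma
\ref{L:null}.

On the other hand, both maps in
\[
G=\pi_1(P)\to\pi_1(P_c)\to\pi_1(P_c/S_c)
\]
are isomorphisms, the second by van Kampen's theorem because $S_c$ is simply
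connected. So $G$ is trivial and $M$ halts. This completes the proof of Theorem
\ref{T:main}. \qed

\begin{remark}\label{R:cups}
For $\Relu$ there are also obstructions that are not topological. Let $d\ge2$, and let
$A$ be the vertex set of a $d$-simplex $\Delta$. Let $B$ be the union of small spheres
around the vertices, with $\Int\Delta$ removed. Since $\R^d\setminus B$ is connected, some flow
of $\R^d$ makes $A$ and $B$ linearly separable. Yet no $\Relu$ net of width $d$ separates
them.

To see this, perturb the net so that its inner affine maps are invertible. Then
$\fN=\ell\circ\pi_m\circ\cdots\circ\pi_1$, where $\ell$ is affine and $\pi_i$ is the projection onto a
half-space $H_i$ along a vector $\xi_i$. By appending a projection along a direction in
which $\ell$ is constant, we may assume that some $H_j$ does not contain $\Delta$. Take the
least such $j$, and a vertex $a$ farthest from $H_j$. The ray from $a$ in direction $-\xi_j$
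meets $\Delta$ only at $a$, and $\pi_j$ is constant on it. For $i=j-1,\dots,1$, modify this path
by following it until it first meets $\partial H_i$, if it ever does, and then continuing in
direction $-\xi_i$. The map $\pi_i$ sends the new path into the old one. We end with an
unbounded path from $a$ that does not return to $\Delta$ and on which $\fN$ is constant.
This path meets $B$.
\end{remark}

\section{Proof of Theorem \ref{T:depth}}\label{S:depth}

Let $M_1,M_2,\dots$ be the standard list of Turing machines, and write $f_i=f_{M_i}$,
extended by \eqref{E:fM} to all $x\in\R^n$. Let $\alpha_i$ be the map, given by a dilation and
a translation, that takes the cube $Q_i=[2^{-i},\frac32 2^{-i}]^n$ onto $Q$. The cubes $Q_i$
are disjoint, and
\[
u_i(x,t)=f_i(\alpha_i(x),t)-1
\]
vanishes for $x\notin Q_i$. Choose a computable increasing sequence of integers
$N_i\ge2^i\max(1,\Lip(u_i))$, and set
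\[
f=\sum_{i\,:\,M_i\text{ halts}}\frac{u_i}{N_i}.
\]
The series converges uniformly, and $f$ is $1$-Lipschitz.

By Proposition \ref{P:integral}, each term is a uniform limit on $K$ of first integrals
that vanish for $x\notin Q_i$ and whose vector fields are supported in $\Int Q_i\times\R$. A
finite sum of these, with distinct $i$, is a first integral for the sum of the vector
fields. So $E(f)=0$ by Proposition \ref{P:sweep}. Restricting a net to $Q_i\times[-1,1]$ and
rescaling its input and output shows that
\begin{equation}\label{E:restrict}
L(f,1/k)\ge L(f_i,1/3)\qquad\text{if $M_i$ halts and }k\ge3N_i.
\end{equation}

Let $\varphi$ be computable. We may assume that it is non-decreasing. For given integers
$i$ and $D$, the statement $L(f_i,1/3)\le D$ is a first-order sentence about the ordered
field $\R$, so it is decidable by Tarski's theorem. By Kleene's recursion theorem,
there is a program with the following behavior, where $i(j)$ denotes the index of the
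machine that runs this same program on input $j$:
\begin{quote}
On input $j$, decide whether $L(f_{i(j)},1/3)\le\varphi(3N_{i(j+1)})$. If so, run forever.
If not, halt.
\end{quote}
If the inequality held for some $j$, then $M_{i(j)}$ would run forever although
$E(f_{i(j)})\le1/3$, contradicting Theorem \ref{T:main}. So, for every $j$, the inequality
fails and $M_{i(j)}$ halts.

The indices $i(j)$ are distinct, so $N_{i(j)}\to\infty$. Given $k\ge3N_{i(1)}$, let $j$ be the
largest integer with $3N_{i(j)}\le k$. Then \eqref{E:restrict} gives
\[
L(f,1/k)\ge L(f_{i(j)},1/3)>\varphi(3N_{i(j+1)})\ge\varphi(k),
\]
which proves the theorem. \qed

\section{Proof of Theorem \ref{T:sep}}\label{S:sep}

Now $n=d-1\ge4$. By the Novikov-Boone theorem, there is a finitely presented group
$\Gamma$ with undecidable word problem. Every finite $2$-complex is homotopy equivalent to
a compact polyhedron in $\R^4$, by a theorem of Stallings (see \cite{DR}). Taking a
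regular neighborhood in $\R^n$, we obtain a compact connected PL $n$-manifold
$C\subseteq\R^n$ with $\pi_1(C)=\Gamma$. Fix a small cube $C'\subseteq\Int C$, and let $B=B(C,C')$.

Fix also rational polygonal loops in $\Int C$ that represent the generators of $\Gamma$.
Given a word $w$, concatenate these loops and move the vertices slightly into general
position. This produces a simple closed rational polygon $\gamma_w\subseteq\Int C$ in the free
homotopy class of $w$. It suffices to show that a $\Relu$ net of width $d$ separates
$\gamma_w\times\{0\}$ from $B$ if and only if $w=1$ in $\Gamma$.

If there is such a net, then $\gamma_w$ is null-homotopic in $C/C'$ by Lemma \ref{L:null}. The
quotient map $C\to C/C'$ is a homotopy equivalence, so $w=1$.

Conversely, suppose that $w=1$. In a PL manifold of dimension at least $4$, homotopic
simple closed curves are ambient isotopic \cite[Chapter 5]{RS}. So $\gamma_w$ is ambient
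isotopic to the boundary of a small triangle, and hence bounds a PL disk in $\Int C$.
This disk collapses to a point. Since $\Int C$ is connected, an isotopy supported in
$\Int C$ moves a neighborhood of that point into $\Int C'$. Combining it with Lemma
\ref{L:collapse}, we obtain an isotopy supported in $\Int C$ with $\theta(\gamma_w)\subseteq\Int C'$.

Choose a continuous $h:\R^n\to\R$ that equals $-1$ on $\theta(\gamma_w)$ and $1$ outside $\Int C'$. By
\eqref{E:transport},
\[
g(x,t)=h\big(\theta^{\max(1-|t|,\,0)}(x)\big)
\]
is a first integral. It equals $-1$ on $\gamma_w\times\{0\}$ and $1$ on $B$. Proposition
\ref{P:sweep} now gives a separating net of width $d$. \qed

\end{document}
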